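\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\ASPIC}{\emph{ASPIC}$^+$}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Conc}{\mathtt{Conc}}
\newcommand{\Args}{\mathtt{Args}}
\newcommand{\Eli}{\triangleleft_{\mathtt{Eli}}}
\newcommand{\Dem}{\triangleleft_{\mathtt{Dem}}}
\newcommand{\WL}{\mathtt{WL}}
\newcommand{\LL}{\mathtt{LL}}
\newcommand{\restate}[1]{\medskip\noindent\textbf{#1}\ }

\title{Stable Extensions and the Weakest Link:\\ Argument Orderings for Normal \ASPIC\ Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

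\begin{abstract}
In the \ASPIC\ framework, a reasonable argument ordering secures consistency, but may leave a theory with no stable extension. This paper determines which orderings never do so on normal theories, that is, on theories with finitely many fallible elements, consistent axioms, c-classical strict rules, and no undercuts or contraries. We consider all orderings that are computed from the tree of priority labels on an argument's fallible elements, where labels may repeat and infallible arguments are never weaker. Neither transitivity nor monotonicity is assumed. We show that such an ordering gives every normal theory a stable extension if and only if it is contained in a generalised weakest link ordering. For every other irreflexive ordering of this kind, deciding existence is NP-hard. It follows that, under the weakest-link principle, the elitist comparisons over linear orders are the maximal comparisons of defeasible rules that guarantee existence. We also show that an ordering guarantees existence in premise minimal propositional argumentation exactly when it accepts all of Brewka's preferred subtheories for one fixed linear order of the labels.
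\end{abstract}

\section{Introduction}

Argumentation models nonmonotonic reasoning as the construction and comparison of conflicting arguments. In Dung's theory \cite{dung95}, the outcome is given by sets of jointly acceptable arguments. Of these, the stable extensions are the ones that settle every dispute, and they correspond to the extensions of default logic. They need not exist. However, Reiter \cite{reiter} showed that normal default theories always have extensions: if a default can be blocked only by inconsistency with its conclusion, then some way of resolving all conflicts is available.

Preferences are meant to help in choosing among such resolutions. Modgil \& Prakken's account of \ASPIC\ \cite{mp} leaves the ordering of arguments as a parameter. They show that the rationality postulates of \cite{ca} hold in well defined frameworks whenever the ordering is \emph{reasonable}, and they give four such orderings, by combining the weakest-link and last-link principles with the elitist and democratic comparisons of sets. The study of other orderings is left to future work. Yet a reasonable ordering may reject \emph{every} resolution of a conflict, so that no stable extension remains. We therefore ask: \emph{exactly which argument orderings preserve Reiter's guarantee?} Existence is known for several particular orderings of the weakest link kind \cite{mp,young,liao,hs}. To the best of our knowledge, it has not been asked whether anything else could work.

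We make three contributions. The first is an answer to this question. Section \ref{sBack} defines \emph{normal} theories, and Section \ref{sPol} defines a \emph{policy} as an arbitrary way of comparing arguments by the labels of their fallible elements and the tree in which these are arranged. Section \ref{sProp} then shows that a policy gives every normal theory a stable extension iff there is a single ranking of such trees under which i) no argument outranks its own sub-arguments, and ii) an attack fails only if the attacker has a sub-argument that ranks below the target. This is a form of Pollock's weakest link principle \cite{pollock}, obtained here as a consequence of a requirement on extensions. The main step is a construction that turns any failure of the condition into a finite theory without stable extensions, however the policy behaves elsewhere.

The second contribution, also in Section \ref{sProp}, is a dichotomy. For each irreflexive policy, either all normal theories have stable extensions, or it is NP-hard to tell which do.

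The third contribution concerns instantiations. Section \ref{sInst} classifies all set comparisons that guarantee existence under \cite{mp}'s weakest-link and last-link principles. It also gives a converse to \cite{mp}'s correspondence between classical logic argumentation and Brewka's preferred subtheories \cite{brewka89}. Section \ref{sRel} discusses related work. Proofs are in the Appendix.

\section{Argumentation, Preferences and Stable Extensions}\label{sBack}

\subsection{Background}

We review the part of \ASPIC\ that we need.\footnote{Numbered references to \cite{mp} are to the corrected arXiv version.} An \emph{argumentation theory} has a language, strict rules $\varphi_1,\dots,\varphi_n\to\varphi$, defeasible rules $\varphi_1,\dots,\varphi_n\Rightarrow\varphi$ (with $n\geq0$), and disjoint sets $\K_n$ of axioms and $\K_p$ of ordinary premises. Every formula $\varphi$ has at least one \emph{contradictory}, written $-\varphi$, and this relation is symmetric. We write $S\vdash\varphi$ if $\varphi$ is in the closure of $S$ under the strict rules. A set $S$ is \emph{consistent} (`c-consistent' in \cite{mp}) if there is no $\varphi$ with $S\vdash\varphi$ and $S\vdash-\varphi$.

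\emph{Arguments} are the finite inference trees built from axioms and ordinary premises by applying rules, and $\Conc(A)$ is the conclusion of $A$. We call ordinary premises and defeasible rules \emph{links}. The \emph{head} of a rule is its consequent. A premise is its own head and has no antecedents. An argument is \emph{basic} if it is an ordinary premise or ends with a defeasible rule, and this premise or rule is its \emph{top link}. The set $M(A)$ of maximal fallible sub-arguments is $\{A\}$ if $A$ is basic, $\emptyset$ if $A$ is an axiom, and $\bigcup_i M(A_i)$ if $A=[A_1,\dots,A_n\to\varphi]$.

$A$ \emph{attacks} $B$ on $B'$ if $B'$ is a basic sub-argument of $B$ and $\Conc(A)$ is a contradictory of $\Conc(B')$. Given an argument ordering $\prec$, the attack is a \emph{defeat} if $A\nprec B'$. The structured argumentation framework (\emph{SAF}) of a theory contains all its arguments, and the \emph{c-SAF} contains those whose premises (axioms included) are consistent. In either framework, a set $E$ is a \emph{stable extension} if no member attacks a member and every non-member is defeated by a member. It is a \emph{def-complete extension} if no member defeats a member and $E$ consists of exactly those arguments all of whose defeaters are defeated by $E$. The four \emph{rationality postulates} \cite{ca} require that $E$ be closed under sub-arguments, and that its conclusions be closed under strict rules, contain no contradictories, and be consistent.

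\subsection{Normal Theories}

Full \ASPIC\ also has asymmetric contraries, and undercutting attacks on named rules. Such attacks ignore preferences and can form odd cycles, so no ordering can guarantee stable extensions in their presence.

\begin{definition}[\textbf{Normal theories}]
An argumentation theory is \emph{normal} if:
\begin{enumerate}
\item it has no contraries and its rules are unnamed, so that the only attacks are those defined above;
\item it has finitely many links;
\item $\K_n$ is consistent;
\item it is \emph{c-classical} \cite[Def.~12]{mp}: if $S$ is minimally inconsistent and $\varphi\in S$, then $S\setminus\{\varphi\}\vdash-\varphi$.
\end{enumerate}
\end{definition}

A normal theory may have infinitely many strict rules and arguments, and its rules may form cycles. Condition 4 holds when the strict rules are those of classical logic. It cannot simply be dropped: the theory with the ordinary premise $p$ and the strict rule $p\to\neg p$ has no stable extension under any ordering.

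\begin{example}\label{exFirst}
Take the rules $\Rightarrow a$ with priority 1 and $a\Rightarrow\neg a$ with the higher priority 2, and no strict rules. The arguments are $A=[\,\Rightarrow a]$ and $B=[A\Rightarrow\neg a]$. Since $B$ attacks itself, the only possible stable extension is $\{A\}$, and it is stable iff $A\nprec B$. This holds under the elitist weakest-link ordering, and fails under the other three orderings of \cite{mp}. Examples of this kind are familiar from prioritised default logic \cite{be}.
\end{example}

\section{Preference Policies}\label{sPol}

\subsection{Comparing Arguments across Theories}

To ask whether an ordering works for all theories, we must define it independently of any one theory. Fix disjoint sets $\Lambda_p$ and $\Lambda_d$ of \emph{labels}, which may stand for priorities, sources or degrees of reliability. From now on each ordinary premise carries a label from $\Lambda_p$, and each defeasible rule a label from $\Lambda_d$. Different links may carry the same label.

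\begin{definition}[\textbf{Types and profiles}]
A \emph{type} is a finite rooted unordered tree, taken up to isomorphism, whose nodes carry labels, with labels from $\Lambda_p$ only at leaves. Its \emph{children} are its immediate subtrees. A \emph{profile} is a finite multiset $[t_1,\dots,t_n]$ of types.

The type $\tau(B)$ of a basic argument $B$ has the label of $B$'s top link at its root. If $B=[A_1,\dots,A_n\Rightarrow\varphi]$, it has one child $\tau(C)$ for each $C\in\bigcup_iM(A_i)$. The profile $\pi(A)$ of any argument $A$ has one member $\tau(C)$ for each $C\in M(A)$.
\end{definition}

\begin{definition}[\textbf{Policies}]
A \emph{policy} is any relation $\prec$ between non-empty profiles and types. For arguments $A$ and $B$ with $B$ basic, we put $A\prec B$ iff $\pi(A)\prec\tau(B)$. A policy is:
\begin{itemize}
\item \emph{irreflexive} if $[t]\nprec t$ for every type $t$;
\item \emph{monotone} if $X\prec t$ implies $Y\prec t$ whenever $Y$ \emph{extends} $X$, that is, whenever $X$ results from $Y$ by deleting subtrees (possibly whole members).
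\end{itemize}
\end{definition}

Defeat only involves comparisons with basic arguments, so no others need be defined. An argument without links has the empty profile, and so its attacks always succeed. Monotonicity says that further fallible material never helps an attacker. We assume it, and irreflexivity, only where stated.

The orderings of \cite[Defs.~19--21]{mp} are policies, for any choice of set comparison. Write $P(\cdot)$ and $D(\cdot)$ for the sets of premise and rule labels that occur in a type or profile, and $L(\cdot)$ for the set of rule labels that occur at its roots.

\begin{definition}[\textbf{Weakest-link and last-link policies}]\label{dWL}
A \emph{set comparison} $\triangleleft$ is any relation between non-empty finite sets of labels of the same kind. We extend it by $\Gamma\triangleleft\emptyset$ for $\Gamma\neq\emptyset$, while $\emptyset\triangleleft\Gamma$ never holds.
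\begin{itemize}
\item In the policy $\WL(\triangleleft)$, $X\prec t$ means: $P(X)\triangleleft P(t)$, if $D(X)=D(t)=\emptyset$; $D(X)\triangleleft D(t)$, if $P(X)=P(t)=\emptyset$; and both comparisons otherwise.
\item In the policy $\LL(\triangleleft)$, $X\prec t$ iff either $L(X)\triangleleft L(t)$, or $L(X)=L(t)=\emptyset$ and $P(X)\triangleleft P(t)$.
\end{itemize}
Given strict partial orders on $\Lambda_p$ and $\Lambda_d$, and non-empty $\Gamma,\Gamma'$, we have $\Gamma\Eli\Gamma'$ if some member of $\Gamma$ is below all members of $\Gamma'$, and $\Gamma\Dem\Gamma'$ if each member of $\Gamma$ is below some member of $\Gamma'$.
\end{definition}

For stable semantics we need not distinguish the two kinds of framework.

\begin{proposition}\label{pSame}
Under any policy, the \emph{SAF} and the \emph{c-SAF} of a normal theory have the same stable extensions.
\end{proposition}

\begin{definition}[\textbf{Safe policies}]
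A policy is \emph{safe} if under it every normal theory has a stable extension.
\end{definition}

\subsection{A General Form of the Weakest Link Principle}

\begin{definition}[\textbf{Weakest-link bounded policies}]
A \emph{ranking} is a total preorder $\leq$ on the set of all types, with strict part $<$. It \emph{bounds} a policy if $X\prec t$ implies that $s<t$ for some $s\in X$. It is \emph{descending} if $t\leq s$ whenever $s$ is a child of $t$. A policy is \emph{weakest-link bounded} if some descending ranking bounds it.
\end{definition}

The two conditions govern the two kinds of inference. Boundedness says that a strict inference loses no strength beyond that of its weakest input. Descent says that a defeasible inference gains no strength over any input. A defeasible inference is free to lose strength.

\begin{example}\label{exProduct}
Let labels have values in $(0,1)$, and let $w(t)$ be the product of the values at the nodes of $t$. Ranking types by $w$ is descending. So the policy $X\prec t$ iff $\min_{s\in X}w(s)<w(t)$ is weakest-link bounded, although it penalises long chains of defeasible rules. We will contrast it with the policy $X\prec t$ iff $\prod_{s\in X}w(s)<w(t)$, which also multiplies across strict inferences.
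\end{example}

\begin{definition}[\textbf{Obstructions}]
An \emph{obstruction} for a policy is a finite non-empty set $U$ of types such that for each $u\in U$, either $u$ is a child of a member of $U$, or $X\prec u$ for some profile $X$ whose members all lie in $U$.
\end{definition}

In Example \ref{exFirst}, if $A\prec B$ then $\{\tau(A),\tau(B)\}$ is an obstruction.

\section{Postulates and the Existence of Extensions}\label{sProp}

\subsection{What Consistency Requires}

We first record how far the rationality postulates constrain a policy. Call a policy \emph{circular} if there is a profile $Y$ with at least two members such that $Y-t\prec t$ for every $t\in Y$, where $Y-t$ omits one occurrence of $t$. Non-circularity is the counterpart for policies of the second condition on reasonable orderings \cite[Def.~18]{mp}, and the implication from 1 to 2 below is in essence due to \cite{mp}.

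\begin{theorem}[\textbf{Consistency}]\label{tCons}
For any policy, the following are equivalent:
\begin{enumerate}
\item the policy is not circular;
\item every def-complete extension of the \emph{SAF} of every normal theory satisfies the four rationality postulates.
\end{enumerate}
If the policy is monotone, then they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{2}
\item some ranking bounds the policy.
\end{enumerate}
\end{theorem}

Thus for monotone policies, consistency forces the weakest link principle for strict inferences. The second policy of Example \ref{exProduct} is circular, as any profile $[t,t,t]$ shows. On the other hand, consistency does not require the ranking to be descending.

\subsection{What Existence Requires}\label{sExist}

Counter-examples to safety will be found among theories of a very simple kind.

\begin{definition}[\textbf{Conflict theories}]
A \emph{conflict theory} is given by:
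\begin{itemize}
\item a finite set $V$ of atoms, each atom $v$ having a type $\tau(v)$;
\item a set of links with heads in $V$, where a link with head $v$ carries the root label of $\tau(v)$, and its antecedents are distinct atoms whose types are, with multiplicity, the children of $\tau(v)$;
\item a set of \emph{conflicts}, which are subsets of $V$ with at least two members.
\end{itemize}
The language consists of the contradictory pairs $v,\neg v$ for $v\in V$. There are no axioms. The strict rules are $C\setminus\{v\}\to\neg v$, with the antecedents in any order, for each conflict $C$ and $v\in C$.
\end{definition}

Conflict theories are normal and closed under transposition, and so are well defined in the sense of \cite{mp} (Lemma \ref{lSol}). We can now state our main result.

\begin{theorem}[\textbf{Existence}]\label{tMain}
For any policy, the following are equivalent:
\begin{enumerate}
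\item the policy is safe;
\item every conflict theory has a stable extension;
\item the policy has no obstruction;
\item the policy is weakest-link bounded.
\end{enumerate}
The ranking in 4 can always be taken to be a linear order.
\end{theorem}

That 4 implies 1 is shown by a greedy construction. The harder part is that 2 implies 3, and the next example shows why.

\begin{example}\label{exHard}
Let $\Lambda_p=\{a,b\}$ and $\Lambda_d=\emptyset$, and let the only preferences be $[b,b]\prec a$ and $[a,a]\prec b$. This policy is not circular, and $\{a,b\}$ is an obstruction. But a conflict among three premises labelled $a,b,b$ causes no trouble, since either premise labelled $b$ is defeated by the other two premises together. In fact every conflict can be resolved in at least two ways.
\end{example}

A counter-example must therefore leave many conflicts open to resolution, and yet fail however they are resolved. We arrange copies of the types of an obstruction in a forest, and give each node a large set of mutually exclusive atoms. The conflicts ensure that a stable extension accepts an atom at all nodes except one, which is a root. Parity conditions then ensure that, whichever atoms have been accepted, some atom at the remaining root is attacked only by arguments that the policy considers too weak.

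Theorem \ref{tMain} does not depend on our use of \cite{mp}'s attack definition of conflict free sets. Under the defeat definition, a stable extension of a \emph{SAF} is closed under sub-arguments, so if its conclusions are consistent then it is stable in our sense. The extension that we construct has consistent conclusions. Hence the theorem also characterises the existence of \emph{consistent} stable extensions under the defeat definition.

\subsection{The Cost of an Unsafe Policy}

One might adopt an unsafe policy and check each theory before using it. This check is always hard, provided that the policy is irreflexive. Note that every non-circular policy is irreflexive (take $Y=[t,t]$).

\begin{theorem}[\textbf{Dichotomy}]\label{tDich}
If a policy is irreflexive and not safe, then it is NP-hard to decide whether a conflict theory has a stable extension. Moreover, there are a finite set $T$ of types and a number $k$ such that the problem is NP-complete for conflict theories with types in $T$ and conflicts of size at most $k$.
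\end{theorem}

\section{Instantiating the Characterisation}\label{sInst}

\subsection{Set Comparisons under the Weakest and Last Link Principles}

The ranking in Theorem \ref{tMain} is on types. For the policies of Definition \ref{dWL} it can be replaced by orders on the labels themselves. Below, $\Gamma$ and $\Gamma'$ range over non-empty finite sets.

\begin{theorem}\label{tSet}
Let $\triangleleft$ be any set comparison, and let (P) be the condition that for some linear order on $\Lambda_p$, $\Gamma\triangleleft\{g\}$ implies $\min\Gamma<g$ for all $\Gamma\subseteq\Lambda_p$ and $g\in\Lambda_p$. Then:
\begin{enumerate}
\item $\WL(\triangleleft)$ is safe iff (P) holds and, for some linear order on $\Lambda_d$, $\Gamma\triangleleft\Gamma'$ implies $\min\Gamma<\min\Gamma'$ for all $\Gamma,\Gamma'\subseteq\Lambda_d$;
\item $\LL(\triangleleft)$ is safe iff (P) holds and there are no $\Gamma\subseteq\Lambda_d$ and $g\in\Lambda_d$ with $\Gamma\triangleleft\{g\}$.
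\end{enumerate}
\end{theorem}

Over a linear order, $\min\Gamma<\min\Gamma'$ is just the elitist comparison. So under the weakest-link principle, the maximal safe comparisons of rules are precisely the elitist comparisons over linear orders. Under the last-link principle, safety requires that no attack on a defeasible conclusion is ever blocked.

\begin{corollary}\label{cFour}
Let $\Lambda_p$ and $\Lambda_d$ carry strict partial orders.
\begin{enumerate}
\item $\WL(\Eli)$ is safe.
\item If $g<h$ for some $g,h\in\Lambda_d$, then none of $\WL(\Dem)$, $\LL(\Eli)$ and $\LL(\Dem)$ is safe.
\item Suppose that $\Lambda_d$ is linearly ordered and that $\{g\}\triangleleft\{h\}$ for all rule labels $g<h$. If $\WL(\triangleleft)$ is safe, then $\triangleleft$ is contained in $\Eli$ on sets of rule labels.
\end{enumerate}
\end{corollary}

\subsection{Classical Logic and Preferred Subtheories}

A theory is \emph{classical} if its language is propositional, two formulas are contradictories when one is the negation of the other, and its strict rules are all classically valid inferences. In such a theory an attacker can be padded with irrelevant sub-arguments. A monotone policy gives it no advantage from doing so, and the characterisation survives.

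\begin{theorem}\label{tClass}
A monotone policy gives every classical normal theory a stable extension iff it is weakest-link bounded.
\end{theorem}

Now let $\Lambda_d=\emptyset$, so that types are just premise labels. A \emph{base} $\Sigma$ is a finite labelled set of propositional formulas. Let $\Delta(\Sigma)$ be the \emph{c-SAF} of the classical theory with $\K_p=\Sigma$ and no axioms. Let $\Delta^-(\Sigma)$ be its restriction to the \emph{premise minimal} arguments, that is, those whose conclusion follows from no proper subset of their premises, as is usual in classical logic argumentation \cite{bh}. Given a linear order on the labels, $\Sigma'\subseteq\Sigma$ is a \emph{preferred subtheory} \cite{brewka89} if for each label $g$, its formulas with label at least $g$ form a maximal consistent subset of the formulas of $\Sigma$ with label at least $g$.

Theorem 34 of \cite{mp} shows that under the elitist comparison, preferred subtheories correspond to stable extensions. The following result shows that no policy that guarantees existence can avoid them.

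\begin{theorem}[\textbf{Preferred subtheories}]\label{tPS}
Let $\Lambda_d=\emptyset$. For any policy, the following are equivalent:
\begin{enumerate}
\item $\Delta^-(\Sigma)$ has a stable extension for every base $\Sigma$;
\item there is a linear order on $\Lambda_p$ such that, for every base $\Sigma$ and every preferred subtheory $\Sigma'$ of $\Sigma$, the arguments of $\Delta^-(\Sigma)$ with all premises in $\Sigma'$ form a stable extension.
\end{enumerate}
For monotone policies, the same equivalence holds with $\Delta$ in place of $\Delta^-$.
\end{theorem}

\begin{example}[\textbf{Example \ref{exHard} continued}]
Monotonicity cannot be omitted for $\Delta$, or from Theorem \ref{tClass}. The policy of Example \ref{exHard} has an obstruction, but gives every classical normal theory a stable extension. To see this, let $W$ be a maximal set of ordinary premises consistent with $\K_n$. Each other ordinary premise $\gamma$ is attacked by an argument that uses all of $W$. So the arguments built from $W$ and $\K_n$ form a stable extension, unless the labels of $W$ are $[a,a]$ or $[b,b]$. If all maximal $W$ are of these forms, take one, say with labels $[a,a]$. It still defeats each $\gamma$ labelled $a$. Each $\gamma$ labelled $b$ is inconsistent with $\K_n$ and a single member of $W$, and so is defeated too.
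\end{example}

\section{A Discussion of Related Work}\label{sRel}

\subsection{Comparison with Results on Particular Orderings}

The closest results on the positive side each concern one ordering. Besides \cite{mp}'s Theorem 34, Young, Modgil \& Rodrigues \cite{young} and Liao et al.\ \cite{liao} construct stable extensions that match Brewka's greedy procedure for prioritised defaults \cite{brewka94}. Heyninck \& Stra{\ss}er \cite{hs} relate stable and preferred extensions to maximal consistent sets of rules, for \ASPIC\ without undercuts and with a total preorder lifted by weakest link. Bienvenu \& Bourgaux \cite{bb} identify stable extensions with Pareto-optimal repairs of prioritised knowledge bases. Our proof that weakest-link bounded policies are safe uses the same greedy idea, for an arbitrary descending ranking. What we add is chiefly the converse, which applies to all policies at once. Likewise, Lehtonen et al.\ \cite{l22,l24} study the complexity of acceptance under fixed orderings, whereas Theorem \ref{tDich} classifies all irreflexive policies.

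Two limits of our setting matter here. Firstly, a policy sees only the two arguments compared. The structure-preference order of \cite{young} is computed from the whole theory, and so is not a policy. Secondly, our general construction uses repeated labels, and we do not characterise the orderings that guarantee existence only when all priorities are distinct. Forbidding ties does not, however, rescue the disjoint elitist comparison used in \cite{young,liao}, which discards shared rules before comparing, if it is applied directly to the given priorities. Take $\Rightarrow a$, $\Rightarrow b$ and $a\Rightarrow c$ with priorities 1, 2 and 3, and the single conflict $\{a,b,c\}$. The attacks on $b$ and $c$ fail, since $\{1,3\}\triangleleft\{2\}$ and $\{1,2\}\triangleleft\{1,3\}$. The only attacker of $a$ attacks itself. So there is no stable extension.

\subsection{Comparison with Axiomatic Studies}

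Maly \& Wallner \cite{mw} give postulates for lifting an order on defeasible elements to sets, prove impossibility results, and characterise the elitist and democratic liftings. Their postulates constrain the lifted relation. Theorem \ref{tSet} singles out the elitist comparison by the existence of extensions, with no postulate on the relation. Dyrkolbotn, Pedersen \& Broersen \cite{dpb} show that certain variants of elitist lifting violate consistency, and give conditions that restore it. Dung \cite{dung16} axiomatises attack relations for prioritised rule bases, and Pardo et al.\ \cite{pardo} evaluate weakest link attacks against his axioms. Those axioms express other desiderata than existence, and we do not claim that existence should override them. Our results say exactly which policies remain if it is required.

Three of our techniques have antecedents outside argumentation. Lemma \ref{lOrder} is, in the finite case, the feasibility criterion for AND/OR precedence constraints \cite{mss}. Replacing nodes by bit vectors subject to parity conditions is in the spirit of \cite{cfi}. The use of a minimal unsolvable instance to obtain a jump from trivial to NP-hard follows \cite{kst}.

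\section{Conclusions}

\ASPIC\ leaves the choice of an argument ordering open, and the rationality postulates restrict a policy only by excluding circularity. We have shown that the existence of stable extensions on normal theories restricts it much further. The safe policies are exactly those bounded by a descending ranking, and under any other irreflexive policy it is NP-hard to recognise the theories on which it fails. The characterisation also supplies safe orderings beyond those of \cite{mp}, such as the first policy of Example \ref{exProduct}.

We mention three questions for future research. The first is to characterise safety when all priorities are distinct. The second is to allow infinitely many links, where even the elitist ordering fails on pairwise conflicting premises of ever increasing priority. The third is to determine which safe policies make every preferred extension stable.

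\section{Appendix}

\subsection{Proofs for Section \ref{sPol}}

We often use two facts. An argument is defeated by $A$ iff one of its basic sub-arguments $B'$ is defeated by $A$ on $B'$. An argument of a framework belongs to a stable extension $E$ iff no member of $E$ defeats it. Together they imply that a stable extension of a \emph{SAF} contains the axioms and is closed under sub-arguments and under the application of strict rules.

\begin{lemma}\label{lRef}
In a normal theory, let $\B$ be a set of basic arguments such that $\K_n\cup\Conc(\B)$ is consistent and $\K_n\cup\Conc(\B)\cup\{\varphi\}$ is not. Then some argument $A$ for $-\varphi$ is built from axioms and members of $\B$ by strict rules. In particular $M(A)\subseteq\B$.
\end{lemma}

\begin{proof}
Derivations are finite, so the larger set has a minimally inconsistent subset $S$, which must contain $\varphi$. By c-classicality, $S\setminus\{\varphi\}\vdash-\varphi$. In this derivation, replace each assumption that is not an axiom by a member of $\B$ that concludes it.
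\end{proof}

\restate{Proposition \ref{pSame}} The \emph{SAF} and the \emph{c-SAF} of a normal theory have the same stable extensions.

\begin{proof}
Let $E$ be stable in either framework, and let $Q$ be the set of ordinary premises that belong to $E$ as arguments. Every ordinary premise of a member of $E$ is an argument of the framework that $E$ does not defeat, and so is in $Q$.

Suppose that $\K_n\cup Q$ is inconsistent. Take a minimal $Q_0\subseteq Q$ with $\K_n\cup Q_0$ inconsistent, and take $p\in Q_0$. Lemma \ref{lRef} gives a strict argument for $-p$ from the consistent set $\K_n\cup(Q_0\setminus\{p\})$. It is not defeated by $E$, so it is in $E$, and it attacks $p$. This is a contradiction. Hence $\K_n\cup Q$ is consistent and $E$ lies in the \emph{c-SAF}. So if $E$ is stable in the \emph{SAF}, it is stable in the \emph{c-SAF}.

Now let $E$ be stable in the \emph{c-SAF}, and let $A$ have inconsistent premises. Then $A$ has an ordinary premise $p\notin Q$. If $\{p\}$ is consistent, then $p$ is in the \emph{c-SAF}, and $E$ defeats it. Otherwise $\{p\}$ is minimally inconsistent, so $\emptyset\vdash-p$. The corresponding argument has no premises or links, belongs to $E$, and defeats $p$. In both cases $E$ defeats $A$.
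\end{proof}

\subsection{Proofs for Section \ref{sProp}}

Throughout this subsection we work with \emph{SAF}s.

\begin{lemma}\label{lOrder}
Let $\mathcal{P}$ be a set of pairs $(X,t)$, where $t$ is a type and $X$ is a non-empty profile. The following are equivalent:
\begin{enumerate}
\item some linear order on types has $\min X<t$ for all $(X,t)\in\mathcal{P}$;
\item every finite non-empty set $U$ of types contains a $u$ for which there is no $(X,u)\in\mathcal{P}$ with all members of $X$ in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given 1, take $u=\min U$. Given 2, let $T$ be a finite set of types. List it as $u_1,\dots,u_n$, where $u_j$ is obtained by applying 2 to $T\setminus\{u_1,\dots,u_{j-1}\}$, and put $u_1<\dots<u_n$. If $(X,u_j)\in\mathcal{P}$ and all members of $X$ are in $T$, then $X$ contains some $u_i$ with $i<j$. So any finitely many of the requirements in 1 can be met. Each requirement is a finite disjunction of statements $s<t$, so 1 follows by propositional compactness.
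\end{proof}

In a conflict theory, say that $W\subseteq V$ \emph{supports} $v$ if some link with head $v$ has all its antecedents in $W$. For $W\subseteq V$, let $\tau(W)$ be the multiset of the types of its members. We call $W$ a \emph{solution} if:
\begin{description}
\item[(S1)] $W$ includes no conflict;
\item[(S2)] $W$ supports each of its members;
\item[(S3)] for each $v\notin W$ that $W$ supports, there is a conflict $C$ with $v\in C\subseteq W\cup\{v\}$ and $\tau(C\setminus\{v\})\nprec\tau(v)$.
\end{description}

\begin{lemma}\label{lSol}
A conflict theory is normal and closed under transposition. It has a stable extension iff it has a solution.
\end{lemma}

\begin{proof}
Strict rules have only atoms as antecedents and only negated atoms as consequents. So a set is inconsistent iff it includes a pair $\{v,\neg v\}$ or a conflict. Every minimally inconsistent set is thus such a pair or a conflict, and both satisfy c-classicality. The other conditions for normality are immediate. The transpositions of $C\setminus\{v\}\to\neg v$ are the rules $C\setminus\{w\}\to\neg w$.

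Every argument for an atom $v$ is built from links alone, and by induction has type $\tau(v)$. Every argument for $\neg v$ applies one rule $C\setminus\{v\}\to\neg v$ to such arguments, and has profile $\tau(C\setminus\{v\})$.

Let $E$ be stable, and let $W$ be the set of atoms concluded in $E$. If $W$ included a conflict $C$, then for $v\in C$ there would be arguments for both $v$ and $\neg v$ in $E$. This gives (S1). Closure under sub-arguments gives (S2). If $W$ supports $v\notin W$, then some argument $B\notin E$ for $v$ has all its proper sub-arguments in $E$. So a member of $E$ defeats $B$ on $B$, and its top rule provides the conflict required by (S3).

Conversely, let $W$ be a solution. Let $E$ consist of the arguments whose basic sub-arguments all have conclusions in $W$. By (S1), no member of $E$ attacks a member. By (S2) and induction on the height of $\tau(w)$, each $w\in W$ has an argument in $E$. An argument outside $E$ has a minimal basic sub-argument $B$ whose conclusion $v$ is not in $W$. Then $W$ supports $v$, and the conflict given by (S3) yields a member of $E$ that defeats $B$.
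\end{proof}

By a \emph{fresh copy} of a type $t$ we mean one new atom for each node of $t$, whose type is the subtree at that node, together with one link that derives it from the atoms at its children. The atom at the root is the \emph{root atom} of the copy.

\restate{Theorem \ref{tCons}} A policy is not circular (1) iff the def-complete extensions of all normal theories satisfy the postulates (2). For monotone policies, this holds iff some ranking bounds the policy (3).

\begin{proof}
\emph{1 implies 2.} Let $E$ be def-complete. A defeater of a sub-argument of $A$ defeats $A$, a defeater of $[A_1,\dots,A_n\to\varphi]$ defeats some $A_i$, and axioms have no defeaters. So $E$ contains the axioms and satisfies both closure postulates.

Suppose that $\Conc(E)$ is inconsistent. Since $\K_n\cup\Conc(M(A))\vdash\Conc(A)$ for all $A$, there is a minimal finite set $\B\subseteq E$ of basic arguments with $\K_n\cup\Conc(\B)$ inconsistent. It is non-empty. For each $B\in\B$, Lemma \ref{lRef} gives an $A_B\in E$ that attacks $B$ on $B$, with $M(A_B)\subseteq\B\setminus\{B\}$. The conclusions of $M(A_B)\cup\{B\}$ are inconsistent with $\K_n$, so by minimality $M(A_B)=\B\setminus\{B\}$. If $|\B|=1$, then $\pi(A_B)$ is empty and $A_B$ defeats $B$. Otherwise non-circularity, applied to the types of $\B$, shows that some $A_B$ defeats $B$. Either case contradicts the choice of $E$.

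\emph{2 implies 1.} Let $Y$ witness circularity. Take a fresh copy of each member of $Y$, with multiplicity, and let the root atoms form the only conflict. No attack succeeds. So the set of all arguments is def-complete, and its conclusions are inconsistent.

\emph{3 implies 1.} If $t$ is a lowest ranked member of $Y$, then $Y-t\nprec t$.

\emph{1 implies 3 for monotone policies.} Suppose that no ranking bounds the policy. By Lemma \ref{lOrder} there is a finite non-empty $U$ such that each $u\in U$ has a profile $X_u\prec u$ with members in $U$. Let $Y$ contain each member of $U$ exactly $1+\max_u|X_u|$ times. Then $Y-u$ extends $X_u$, so $Y-u\prec u$ for all $u\in U$, and the policy is circular.
\end{proof}

The next two lemmas are the two halves of Theorem \ref{tMain}.

\begin{lemma}\label{lGreedy}
Under a weakest-link bounded policy, every normal theory has a stable extension with consistent conclusions.
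\end{lemma}

\begin{proof}
Fix a descending ranking that bounds the policy. If $B'$ is a basic sub-argument of a basic argument $B$, then $\tau(B')$ is a subtree of $\tau(B)$, and so $\tau(B)\leq\tau(B')$.

For a set $F$ of links, let $\Args(F)$ be the set of arguments whose links are all in $F$. Call $F$ consistent if its heads are consistent with $\K_n$. A \emph{candidate} for $F$ is a basic argument whose proper sub-arguments are in $\Args(F)$, and whose top link $f$ is such that $f\notin F$ and $F\cup\{f\}$ is consistent.

Let $F_0=\emptyset$. As long as $F_{j-1}$ has a candidate, let $F_j=F_{j-1}\cup\{f_j\}$, where $f_j$ is chosen so that:
\begin{quote}
for every candidate $B$ for $F_{j-1}$, there is a candidate $A$ for $F_{j-1}$ with top link $f_j$ and $\tau(B)\leq\tau(A)$.\hfill(\textbf{1})
\end{quote}
Such a link exists, even if there are infinitely many candidates. Otherwise we could choose, for each of the finitely many links $f$, a candidate $B_f$ ranked strictly above all candidates with top link $f$. If $g$ is the top link of a highest ranked $B_f$, then $B_g$ would rank higher still.

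The process stops with a consistent set $F=F_n$ that has no candidates. Let $E=\Args(F)$. Its conclusions follow strictly from $\K_n$ and the heads of $F$, and so are consistent. As $E$ is closed under sub-arguments, no member attacks a member.

Any argument outside $E$ has a minimal sub-argument $B$ outside $E$, and it suffices to show that $E$ defeats $B$. Now $B$ is basic and its top link $f$ is not in $F$. Since $B$ is not a candidate for $F$, the set $F\cup\{f\}$ is inconsistent. Let $k\geq0$ be least such that $F_k\cup\{f\}$ is inconsistent.

For $1\leq j\leq k$, let $B_j$ be a minimal sub-argument of $B$ outside $\Args(F_{j-1})$. It is basic, and its top link $g$ lies in $(F\cup\{f\})\setminus F_{j-1}$. The set $F_{j-1}\cup\{g\}$ is consistent: if $g\in F$ because $F$ is consistent, and if $g=f$ by the choice of $k$. So $B_j$ is a candidate for $F_{j-1}$. By (\textbf{1}) there is a basic $A_j\in\Args(F_j)\subseteq E$ with top link $f_j$ and
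\[ \tau(B)\leq\tau(B_j)\leq\tau(A_j). \]
The conclusions of $A_1,\dots,A_k$ are the heads of $F_k$. So Lemma \ref{lRef} gives an $A\in E$ that attacks $B$ on $B$, with $M(A)\subseteq\{A_1,\dots,A_k\}$. No member of $\pi(A)$ ranks strictly below $\tau(B)$. Hence $A\nprec B$, and $A$ defeats $B$.
\end{proof}

\begin{lemma}\label{lParity}
If a policy has an obstruction, then some conflict theory has no solution.
\end{lemma}

\begin{proof}
Let $U$ be an obstruction, and let $U_0$ consist of the members of $U$ that are not children of members of $U$. Since $U$ is finite and a tree is larger than its children, every member of $U$ is a subtree of a member of $U_0$. For each $u\in U_0$, fix a profile $X_u\prec u$ with members in $U$. Let $m=1+\max_{u\in U_0}|X_u|$, so that $m\geq2$.

\emph{The forest.} Form a forest from $m$ disjoint copies of each tree in $U_0$. Let $N$ be its set of nodes and $R$ its set of roots, and let $t_i$ be the subtree at node $i$. Let $r\in R$. Every type in $U$ occurs in at least $m-1\geq|X_{t_r}|$ trees other than that of $r$. We can therefore choose a set $S_r\subseteq N$ with $r\in S_r$ such that
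\begin{equation}\tag{\textbf{2}}
[\,t_i : i\in S_r\setminus\{r\}\,]=X_{t_r}.
\end{equation}

\emph{The theory.} The atoms are the pairs $(i,x)$ with $i\in N$ and $x:R\to\{0,1\}$. We say that $(i,x)$ is \emph{at} $i$, and give it the type $t_i$. For each atom at $i$, and each choice of one atom at each child of $i$, there is a link with that head, those antecedents, and the label of $i$. The conflicts are:
\begin{description}
\item[(C1)] any two atoms at the same node;
\item[(C2)] for each $r\in R$, the \emph{$r$-odd} sets, that is, the sets $\{(i,x_i):i\in S_r\}$ for which $\sum_{i\in S_r}x_i(r)$ is odd;
\item[(C3)] the sets that have exactly one atom at every node of $N$ and include no conflict of kind (C2).
\end{description}
Each conflict has at least two members, so this is a conflict theory.

\emph{There is no solution.} Suppose that $W$ is one. By (S1) and (C1), $W$ has at most one atom at each node. Call a node \emph{vacant} if $W$ has no atom at it. Some node is vacant, since otherwise $W$ would include a conflict of kind (C2) or be a conflict of kind (C3). By (S2), the parent of a vacant node is vacant. Choose a vacant node $i$ with no vacant child. Then $W$ supports every atom at $i$.

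Call a root $r$ \emph{critical} if $i$ is the unique vacant node of $S_r$. Consider an atom $v=(i,x)$. If $r$ is not critical, then $W\cup\{v\}$ includes no $r$-odd set. If $r$ is critical, then $W\cup\{v\}$ includes an $r$-odd set for exactly one of the two values of $x(r)$, whatever the other values of $x$ are. So by choosing $x$ we can decide separately, for each critical $r$, whether an $r$-odd set arises. No choice gives a conflict of kind (C1).

\textbf{1)} Suppose that some node other than $i$ is vacant. Choose $x$ so that no odd set arises. Since a node remains vacant, no conflict of kind (C3) arises either. So $W\cup\{v\}$ includes no conflict, contradicting (S3).

\textbf{2)} Suppose that $i$ is the only vacant node. Then $i$ has no parent, so $i\in R$, and $i$ is critical. Choose $x$ so that an $i$-odd set arises, and no $r$-odd set arises for $r\neq i$. Then $W\cup\{v\}$ is not of kind (C3). So the only conflict that it includes is the set $C$ of its atoms at the nodes of $S_i$. By (\textbf{2}),
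\[ \tau(C\setminus\{v\})=X_{t_i}\prec t_i=\tau(v), \]
which again contradicts (S3).
\end{proof}

\restate{Theorem \ref{tMain}} A policy is safe (1) iff all conflict theories have stable extensions (2) iff it has no obstruction (3) iff it is weakest-link bounded (4), and the ranking can be taken to be linear.

\begin{proof}
1 implies 2 by Lemma \ref{lSol}, and 2 implies 3 by Lemmas \ref{lParity} and \ref{lSol}. Assume 3. Let $\mathcal{P}$ consist of the pairs $(X,t)$ with $X\prec t$ and the pairs $([t],s)$ with $s$ a child of $t$. The absence of obstructions is exactly condition 2 of Lemma \ref{lOrder}. The resulting linear order bounds the policy and is descending, which gives 4. Finally, 4 implies 1 by Lemma \ref{lGreedy}.
\end{proof}

\restate{Theorem \ref{tDich}} Under an irreflexive unsafe policy, the existence of a stable extension is NP-complete for conflict theories with types in some finite $T$ and conflicts of size at most some $k$.

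\begin{proof}
By Theorem \ref{tMain} and Lemma \ref{lSol}, there is a conflict theory $G$ without a solution. Choose one with the fewest atoms. It has an atom, since otherwise $\emptyset$ would be a solution. Let $v$ be an atom whose type $t$ has maximal height, so that $v$ is not an antecedent of any link. Delete $v$, the links with head $v$, and the conflicts containing $v$. This leaves a smaller conflict theory, which has a solution $W_0$.

Given a formula $\Phi$ in conjunctive normal form, build a conflict theory $G_\Phi$ from:
\begin{itemize}
\item for each variable $z$, two fresh copies of $t$ with root atoms $y_z$ and $y_{\neg z}$, and the conflict $\{y_z,y_{\neg z}\}$;
\item for each clause $c$, a disjoint copy $G_c$ of $G$ in which $v_c$ corresponds to $v$, and a conflict $\{y_\lambda,v_c\}$ for each literal $\lambda$ in $c$.
\end{itemize}
Since $G$ is fixed, this takes polynomial time.

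Suppose that an assignment satisfies $\Phi$. Let $W$ consist of all non-root atoms of the fresh copies, the atoms $y_\lambda$ with $\lambda$ true, and the copy of $W_0$ in each $G_c$. Then (S1) and (S2) hold. If $\lambda$ is false, then $y_\lambda$ forms a conflict with one member of $W$ of type $t$. The same is true of each $v_c$, since $c$ is satisfied. As $[t]\nprec t$, (S3) holds for these atoms. For the other atoms of $G_c$ it holds because it holds for $W_0$. So $W$ is a solution.

Conversely, let $W$ be a solution of $G_\Phi$. By (S1) it never contains both $y_z$ and $y_{\neg z}$. Suppose that for some clause $c$, it contains no $y_\lambda$ with $\lambda$ in $c$. Then any conflict that witnesses (S3) for an atom of $G_c$ is a conflict of $G_c$. So the restriction of $W$ to $G_c$ is a solution of $G_c$, which is impossible. Hence $\Phi$ is satisfiable.

Let $T$ contain all subtrees of the types in $G$, and let $k\geq2$ bound the size of the conflicts of $G$. Each $G_\Phi$ obeys these bounds. Within them only finitely many comparisons $X\prec s$ are relevant, so a guessed solution can be checked in polynomial time with a fixed table.
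\end{proof}

\subsection{Proofs for Section \ref{sInst}}

\restate{Theorem \ref{tSet}} $\WL(\triangleleft)$ is safe iff (P) holds and $\triangleleft$ on rule labels is contained in the elitist comparison of a linear order. $\LL(\triangleleft)$ is safe iff (P) holds and $\Gamma\triangleleft\{g\}$ never holds for rule labels.

\begin{proof}
\emph{Left to right.} By Theorem \ref{tMain}, a descending linear order bounds the policy. Identify each label with the one-node type that carries it, so that both sets of labels become linearly ordered. If $\Gamma\triangleleft\{g\}$ for premise labels, then under either policy the profile that lists $\Gamma$ is $\prec g$. So $\min\Gamma<g$, which is (P).

For $\WL(\triangleleft)$, let $\Gamma\triangleleft\Gamma'$ be sets of rule labels. Let $X$ list $\Gamma$. Let $t$ have a root labelled by some member of $\Gamma'$, and the members of $\Gamma'$ as its children. Then $P(X)=P(t)=\emptyset$, $D(X)=\Gamma$ and $D(t)=\Gamma'$. So $X\prec t$, and $\min\Gamma<t\leq\min\Gamma'$.

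For $\LL(\triangleleft)$, suppose that $\Gamma\triangleleft\{g\}$ for rule labels. Let $X$ list $\Gamma$, and let $t$ have root $g$ and the members of $\Gamma$ as its children. Then $X\prec t$, so $\min\Gamma<t\leq\min\Gamma$, a contradiction.

\emph{Right to left.} Call a type a \emph{rule type} if its root label is in $\Lambda_d$. Every other type is a single premise label. Rank the premise labels by the order in (P), and strictly above all rule types. For $\WL(\triangleleft)$, rank each rule type $t$ by $\min D(t)$. For $\LL(\triangleleft)$, rank all rule types equally. Both rankings are descending, so by Theorem \ref{tMain} it suffices to show that they bound the respective policies.

Let $X\prec t$, and suppose first that $t$ is a premise label. If $X$ contains a rule type, that member ranks below $t$. If not, then $P(X)\triangleleft\{t\}$, and (P) gives a member below $t$. Suppose next that $t$ is a rule type. For $\LL(\triangleleft)$ this case is excluded by hypothesis. For $\WL(\triangleleft)$ we have $D(t)\neq\emptyset$, so $D(X)\triangleleft D(t)$. Hence $D(X)\neq\emptyset$ and $\min D(X)<\min D(t)$. A member of $X$ in which $\min D(X)$ occurs is a rule type that ranks below $t$.
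\end{proof}

\begin{proof}[Proof of Corollary \ref{cFour}]
1) Extend the two partial orders to linear orders. Then $\Gamma\Eli\Gamma'$ implies $\min\Gamma<\min\Gamma'$, and Theorem \ref{tSet} applies. 2) We have $\{g\}\Dem\{g,h\}$, and no linear order has $g<\min\{g,h\}$. Also $\{g\}\triangleleft\{h\}$ for both comparisons, which excludes the last-link policies. 3) The linear order given by Theorem \ref{tSet} contains the given one, and so equals it.
\end{proof}

For the last two theorems we translate a conflict theory $G$ into a classical normal theory $G^*$ without axioms. Let $\theta$ be the conjunction of the formulas $\neg\bigwedge C$ over all conflicts $C$. Put $v^*=v\wedge\theta$ and $W^*=\{v^*:v\in W\}$. The links of $G^*$ are those of $G$, with the same labels and with each atom $v$ replaced by $v^*$. The only contradictory of $v^*$ is $\neg v^*$. By considering the valuation that makes exactly the atoms in $W$ true, we see that $W^*$ is consistent iff $W$ includes no conflict, and that in this case
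\begin{equation}\tag{\textbf{3}}
W^*\vdash v^*\ \text{ iff }\ v\in W,\qquad W^*\vdash\neg v^*\ \text{ iff }\ W\cup\{v\}\text{ includes a conflict.}
\end{equation}

\restate{Theorem \ref{tClass}} A monotone policy gives every classical normal theory a stable extension iff it is weakest-link bounded.

\begin{proof}
Right to left follows from Theorem \ref{tMain}. For left to right, by Theorem \ref{tMain} and Lemma \ref{lSol} it suffices to show that if the \emph{SAF} of $G^*$ has a stable extension $E$, then $G$ has a solution. Let $W$ be the set of atoms $v$ such that some basic argument in $E$ concludes $v^*$.

If $C\subseteq W$ were a conflict and $v\in C$, then the valid rule $(C\setminus\{v\})^*\to\neg v^*$ would give a member of $E$ that attacks a member. So (S1) holds. For any $A\in E$ we have $\Conc(M(A))\subseteq W^*$ and $\Conc(M(A))\vdash\Conc(A)$. Hence by (\textbf{3}):
\begin{enumerate}
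\item[i)] if $A\in E$ concludes $w^*$, then $M(A)$ contains an argument for $w^*$;
\item[ii)] if $A\in E$ concludes $\neg v^*$, then there is a conflict $C$ with $v\in C$ such that $M(A)$ contains an argument for $w^*$ for each $w\in C\setminus\{v\}$.
\end{enumerate}
Apply i) to the immediate sub-arguments of a basic argument in $E$. This gives (S2). By induction on arguments, it also shows that the type of any basic argument in $E$ for $w^*$ extends $\tau(w)$.

Let $W$ support $v\notin W$. By (S2) there is an argument $B$ for $v^*$ that uses no strict rules and whose proper sub-arguments have conclusions in $W^*$. Its type is $\tau(v)$. Since $B\notin E$, some $A\in E$ defeats it. By ii) and (S1), $A$ attacks no proper sub-argument of $B$. So $A$ concludes $\neg v^*$ and $\pi(A)\nprec\tau(v)$. For the conflict $C$ given by ii), we have $C\subseteq W\cup\{v\}$, and $\pi(A)$ extends $\tau(C\setminus\{v\})$. By monotonicity $\tau(C\setminus\{v\})\nprec\tau(v)$, which is (S3).
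\end{proof}

\restate{Theorem \ref{tPS}} Let $\Lambda_d=\emptyset$. Every $\Delta^-(\Sigma)$ has a stable extension (1) iff for some linear order on $\Lambda_p$ all preferred subtheories yield stable extensions (2). For monotone policies the same holds for $\Delta$.

\begin{proof}
Every base has a preferred subtheory, so 2 implies 1.

Assume 1. We first show that every conflict theory $G$ has a solution. For $\Delta$ and a monotone policy, this follows from Proposition \ref{pSame} and the preceding proof. For $\Delta^-$, let $\Sigma$ be the set of ordinary premises of $G^*$, and let $E$ be stable in $\Delta^-(\Sigma)$. Each $v^*\in\Sigma$ is consistent and is not a tautology, and so is an argument of $\Delta^-(\Sigma)$. It follows that an argument of $\Delta^-(\Sigma)$ is in $E$ iff all its premises are. Let $W$ be the set of atoms $v$ for which the premise $v^*$ is in $E$. Then (S2) is immediate.

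If $W$ included a conflict, take a minimal one $C$, and $v\in C$. By (\textbf{3}), the argument $[(C\setminus\{v\})^*\to\neg v^*]$ has consistent premises and is premise minimal. It is therefore in $E$, and it attacks $v^*\in E$. So (S1) holds. If $W$ supports $v\notin W$, then $v^*\in\Sigma$, and some $A\in E$ defeats $v^*$. By (\textbf{3}) and premise minimality, the premises of $A$ are exactly $(C\setminus\{v\})^*$ for a conflict $C$ with $v\in C\subseteq W\cup\{v\}$. So $\tau(C\setminus\{v\})=\pi(A)\nprec\tau(v)$, which is (S3).

By Lemma \ref{lSol} and Theorem \ref{tMain}, a linear order on $\Lambda_p$ bounds the policy. Let $\Sigma'$ be a preferred subtheory of any base $\Sigma$ for this order. Since $\Sigma'$ is consistent, there are no attacks among the arguments with premises in $\Sigma'$. Any other argument has a premise $\gamma\notin\Sigma'$, with some label $g$. By maximality, the formulas of $\Sigma'$ with label at least $g$ entail $\neg\gamma$. A minimal subset that does so gives a premise minimal argument for $\neg\gamma$. Its profile has no member below $g$, so it defeats $\gamma$ and every argument that uses $\gamma$. This proves 2, for $\Delta^-$ and for $\Delta$.
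\end{proof}

\end{document}
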